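# Bulk and boundary multifractality near $q=1/2$ in critical 1D systems with long-range hopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** For critical power-law random banded matrices of small bandwidth $b$, the known formulas for the bulk and boundary multifractal exponents have a pole at $q=1/2$. We determine what replaces it. We treat the real Gaussian ensemble with a fixed reflection parameter $p>-1$, and send the system size to infinity before $b\to0$. For $\epsilon=q-1/2=O(\sqrt b)$ we prove that the upper and lower limits defining $\tau_q$ both equal $\epsilon-\sqrt{\epsilon^2+\kappa}+o(\sqrt b)$. At the band center, $\kappa=4b/\pi$ in the bulk and $\kappa=2b\sqrt{1+p}/\pi$ at the boundary. The crossover region thus has width of order $\sqrt b$, not $1/\ln b^{-1}$ as previously estimated, and the leading correction to the singularity spectrum is a semicircle.

## I. Introduction

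Wave functions at an Anderson transition are multifractal [1]. In a one-dimensional sample of length $L$ their moments scale as $L\langle|\psi(r)|^{2q}\rangle\sim L^{-\tau_q}$, and the Legendre transform of $\tau_q$ is the singularity spectrum $f(\alpha)$. The value $q=1/2$ is distinguished as the center of the symmetry $\tau_q-\tau_{1-q}=2q-1$ of Ref. [2].

The power-law random banded matrix (PRBM) model [3] provides a line of critical points labelled by the bandwidth $b$. For $b\ll1$, Mirlin and Evers [4] computed the bulk exponents by Levitov's renormalization group (RG) [5]. Mildenberger, Subramaniam, Narayanan, Evers, Gruzberg and Mirlin [6] introduced a boundary with a reflection parameter $p$ and extended the calculation to it. At the band center and for $q>1/2$, both results read

$$\tau_q\simeq\nu g\,T(q),\qquad T(q)=\frac{2}{\sqrt\pi}\frac{\Gamma(q-1/2)}{\Gamma(q-1)}.\tag{1}$$

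Here $\nu=2$, $g=b$ in the bulk, and $\nu=1$, $g=b\sqrt{1+p}$ at the boundary.

As $\epsilon=q-1/2\to0$, the function $T(q)\simeq-1/(\pi\epsilon)$ diverges. A note in Ref. [6] cuts off the resonant mixing angle at order $b$ and concludes that Eq. (1) fails for $\epsilon\lesssim1/\ln b^{-1}$. The exponents in that interval are not calculated. The interval matters because, for small $b$, it determines $f(\alpha)$ at every fixed $0<\alpha<2$. Later perturbative work treats fixed $q$ on either side of $1/2$ [7,8], or the next order in $b$ at $q=2$ [9]. The rigorous results of Ref. [10] concern bandwidths that grow with the system size.

In this paper we ask what the exponents are where the RG fails. For the real ensemble with fixed $p>-1$, small $b$ and $\epsilon=O(\sqrt b)$, we show that the moment $Z$ of the wave functions is coupled to a moment $U$ of the Green function. We prove a discrete version of

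$$\frac{dZ}{d\ln L}=\frac\kappa2\,U,\qquad \frac{dU}{d\ln L}=2Z-2\epsilon U,\tag{2}$$

with errors controlled uniformly in large $L$. Setting $dU/d\ln L=0$ would reproduce the pole in Eq. (1). Keeping both equations replaces it by a square root.

The proof uses the estimates of Wegner [11] and Minami [12], Lloyd's identification of Cauchy disorder with absorption [13], fractional moments [14], and the resampling idea of Ref. [15]. Cauchy variables serve only as a tool; the ensemble itself is Gaussian.

Section II defines the model and states the result. Section III contains the resolvent estimates needed to cut the sample. The evolution equations are derived and solved in Sec. IV, and Sec. V concludes.

## II. Model

For the boundary problem let $\mathbb X=\{0,1,2,\dots\}$, $p>-1$ and $\nu=1$. For the bulk problem let $\mathbb X=\mathbb Z$, $p=0$ and $\nu=2$. In both cases $g=b\sqrt{1+p}$. As in Ref. [6], $H$ is real symmetric, with independent centered Gaussian entries of variance

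$$J_{ij}=\frac1{1+(i-j)^2/b^2}+\frac p{1+(i+j)^2/b^2}.\tag{3}$$

Write $H_\Omega$ for the restriction of $H$ to $\Omega$, and put $\Lambda_L=\{i\in\mathbb X:|i|\le L\}$. Let $E_n,\psi_n$ be the eigenvalues and normalized eigenvectors of $H_{\Lambda_L}$. Define $Z_L(E)$ as the density at $E$ of the measure

$$I\mapsto\mathbb E\sum_{E_n\in I}|\psi_n(0)|^{2q}.$$

This density is smooth (Sec. IV A). Let $\underline\tau_q$ and $\overline\tau_q$ be the lower and upper limits of $-\ln Z_L(E)/\ln L$ as $L\to\infty$.

**Theorem.** *Fix $p$, $E$ and $K>0$, and set*

$$\kappa=\frac{2\nu g}{\pi}\,e^{-E^2/2}.$$

*As $b\to0$, uniformly for $\epsilon=q-1/2$ with $|\epsilon|\le K\sqrt b$, both $\underline\tau_q$ and $\overline\tau_q$ equal*

$$\epsilon-\sqrt{\epsilon^2+\kappa}+o(\sqrt b).\tag{4}$$

**Corollary.** *For fixed $0<\alpha<2$, the Legendre transform $f(\alpha)=\inf_{q>0}(q\alpha-\underline\tau_q)$ satisfies*

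$$f(\alpha)=\frac\alpha2+\sqrt{\kappa\,\alpha(2-\alpha)}+o(\sqrt b).\tag{5}$$

To deduce the corollary, note that $q\alpha-\underline\tau_q$ is convex in $q$ by Hölder's inequality. By Eq. (4) it equals $\alpha/2+\epsilon(\alpha-1)+\sqrt{\epsilon^2+\kappa}+o(\sqrt b)$ in the window. For large $K$ its minimum over the window is interior, hence global, and has the value (5).

## III. Multifractality near $q=1/2$: Resolvent estimates

Throughout, $b$ is small and

$$s=2q=1+2\epsilon,\qquad t=\tfrac9{10},\qquad \delta=b^{4/5},\qquad \omega=b/\sqrt\delta=b^{3/5}.$$

Note that $b^\epsilon=1+o(1)$. Constants $C,c$ depend only on $p,E,K$. Thus $J_{ij}\le Cb^2/(i-j)^2$ for $i\ne j$, and $c\le J_{ii}\le C$.

The symbol $\|\cdot\|$ denotes the Euclidean or Hilbert–Schmidt norm, and $P_B$ is the projection onto a set $B$ of sites. With $[X]_r=(\mathbb E\|X\|^r)^{1/r}$, Hölder's inequality gives

$$[X]_r\le[X]_t^{4/5}[X]_2^{1/5}\qquad(0<r\le90/89).\tag{6}$$

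A *system* is a finite set $\Omega$ together with a deterministic diagonal absorption $Y\ge0$. For $z=E+i\eta$ with $\eta>0$, its resolvent is $G=(H_\Omega-z-iY)^{-1}$, extended by zero outside $\Omega$. It is symmetric and obeys the Ward identity

$$\operatorname{Im}G=G^*yG,\qquad y=\eta+Y.\tag{7}$$

### A. Gaussian averages

**Lemma 1.** *Let $a_j\ge0$ be supported on $Q\subset\Omega$, and average only over the diagonal entries in $Q$. Then $\mathbb E\operatorname{Im}G_{jj}\le C$ for $j\in Q$, and*

$$\mathbb E\Big|\sum_ja_jG_{jj}\Big|^2+\mathbb E\sum_{j,k}a_ja_k|G_{jk}|^2\le C\Big(\sum_ja_j\Big)\Big(\sum_ka_k+\max_k\frac{a_k}{y_k}\Big).$$

*Proof.* Shift the integration contours of $H_{jj}$ and $H_{kk}$ by $-i$. On the new contours Eq. (7) gives $|G_{jj}|,|G_{kk}|\le1$. Hence $|\mathbb EG_{jj}|\le C$ and $|\mathbb EG_{jj}G_{kk}|\le C$.

By Eq. (7), the double sum is at most $\max_k(a_k/y_k)\sum_ja_j\operatorname{Im}G_{jj}$.

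Minami's lemma [12] states that
$$\iint\det\operatorname{Im}[\operatorname{diag}(v_1,v_2)-\Sigma]^{-1}dv_1dv_2\le\pi^2$$
for a $2\times2$ matrix $\Sigma$ with $\operatorname{Im}\Sigma>0$. By the Schur complement formula it gives $\mathbb E\operatorname{Im}G_{jj}\operatorname{Im}G_{kk}\le C+\mathbb E|G_{jk}|^2$. Now apply $|w|^2=\operatorname{Re}w^2+2(\operatorname{Im}w)^2$ to $w=\sum_ja_jG_{jj}$. ∎

The first bound is uniform in $z$, so the averaged spectral measure of each $j\in Q$ has density at most $C$.

The next lemma bounds the flux into a region by its golden-rule value.

**Lemma 2.** *Let $\Omega=A\sqcup Q$ and $H_{QA}=W+W'$. Suppose $W$ is independent of $W'$ and of the other blocks, and has independent centered Gaussian entries of variance $a_{ji}$. Put $a_i=\sum_ja_{ji}$, and assume $a_i\le Cy_i$ and $a_{ji}\le Cy_iy_j$. Then every vector or matrix $X$ on $A$ determined by $H_A$ satisfies*

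$$\mathbb E\big[\|y^{1/2}GWX\|^2\,\big|\,H_A\big]\le C\sum_ia_i\|e_i^TX\|^2 .$$

*Proof.* It suffices to treat a real vector $x$. Put $w=Wx$, call the left side $\mathcal S$, and let $\mathcal F=\sum_ia_ix_i^2$. All averages are at fixed $H_A$. By Eq. (7) and Gaussian integration by parts,

$$\mathcal S=\operatorname{Im}\mathbb E\,w^TGw=\operatorname{Im}\sum_{i,j}a_{ji}x_i\,\mathbb E\big[G_{jj}x_i-G_{jj}(Gw)_i-G_{ji}(Gw)_j\big].$$

The first term is at most $C\mathcal F$. Lemma 1 and Eq. (7) give, respectively,

$$\mathbb E\Big|\sum_ja_{ji}G_{jj}\Big|^2\le Ca_iy_i,\qquad 
\Big|\sum_ia_{ji}x_iG_{ji}\Big|^2\le Cy_j\operatorname{Im}G_{jj}\sum_ia_{ji}x_i^2 .$$

By Cauchy–Schwarz, each of the other two terms is at most $C\sqrt{\mathcal F\mathcal S}$. Since $\mathcal S$ is finite, $\mathcal S\le C\mathcal F$. ∎

### B. Removing a region

Near a cut, Lemma 2 needs more absorption than $\eta$ supplies. We introduce it through random shifts of the diagonal.

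Take disjoint blocks $B_k\subset\Omega$, widths $\gamma_k>0$ and independent standard Cauchy variables $\xi_k$. Let $G^\xi$ be the resolvent with $H$ replaced by $H^\xi=H+\sum_k\gamma_k\xi_kP_{B_k}$. Let $\bar G$ be the resolvent of $H$ with the additional absorption $\hat Y=\sum_k\gamma_kP_{B_k}$.

**Lemma 3.** *The law of $H$ is at most $\exp(C\sum_k\gamma_k|B_k|^{1/2})$ times the law of $H^\xi$, also conditionally on any unshifted entries. For fixed $H$, $F$ and $B$,*

$$\eta\,\mathbb E_\xi\|(G^\xi-\bar G)F\|^2\le\|\hat Y^{1/2}\bar GF\|^2,\tag{8}$$

$$\mathbb E_\xi\|B^T(G^\xi-\bar G)F\|^t\le C\big(\|\hat Y^{1/2}\bar GB\|\,\|\hat Y^{1/2}\bar GF\|\big)^t.\tag{9}$$

*Proof.* For one block put $\beta^2=\sum_jJ_{jj}^{-1}$ and $\ell=\sum_jH_{jj}/J_{jj}$. The density of the shifted law relative to the original one is

$$\mathbb E_\xi\cosh(\gamma\xi\ell)\,e^{-(\gamma\beta\xi)^2/2}\ge\mathbb E\,e^{-\gamma\beta|\zeta|}\ge e^{-\gamma\beta},$$

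where $\zeta$ is standard normal. Multiplying over the blocks proves the first claim.

On the union of the blocks put $\Theta=(\xi-i)/(\xi+i)$ and $\mathsf S=1+2i\hat Y^{1/2}\bar G\hat Y^{1/2}$. The block phases of $\Theta$ are independent and uniform, and $\mathsf S$ is a strict contraction by Eq. (7). The resolvent identity gives

$$G^\xi-\bar G=2i\,\bar G\hat Y^{1/2}(\Theta-\mathsf S)^{-1}\hat Y^{1/2}\bar G .$$

Expanding in $\Theta^{-1}$ shows that $\mathbb E_\xi G^\xi=\bar G$. Hence, by Eq. (7),
$$\mathbb E_\xi\|y^{1/2}G^\xi F\|^2=\|y^{1/2}\bar GF\|^2+\|\hat Y^{1/2}\bar GF\|^2.$$
Subtracting the square of the mean gives Eq. (8).

For Eq. (9), average over a common phase of $\Theta$. The function $\zeta\mapsto a^*(1-\zeta\Theta^*\mathsf S)^{-1}a$ is analytic and has positive real part in the unit disc. The mean of its $t$-th absolute power on the circle is therefore at most $\|a\|^{2t}/\cos(\pi t/2)$. Polarization proves Eq. (9) for vectors. The matrix case follows by testing with independent standard Gaussian vectors $a,a'$, for which $\mathbb E|a^TXa'|^t\ge c\|X\|^t$. ∎

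Now let $Q$ be an interval of $r$ sites, or let $Q=\mathbb X\setminus\Lambda_R$ and $r=\infty$. Put $A=\Omega\setminus Q$. On each side of the cut between $Q$ and $\mathbb X\setminus Q$, *layer $k$* consists of the sites whose distance from the other side lies in $[2^k,2^{k+1})$. Define diagonal matrices on $A$ by

$$\Gamma=b^2\min(2^{-k},r4^{-k})\ \text{ on layer }k,\qquad \Gamma'=\Gamma\,1(\Gamma>\eta).$$

Thus $\Gamma'$ is supported within distance $2b^2/\eta$ of $Q$.

Let $\mathbb E'$ denote the average, at fixed $H_A$, over all other entries and over Cauchy shifts of widths $\Gamma'$ on the layers of $A$. By Lemma 3, $\mathbb E\le C\,\mathbb E\,\mathbb E'$ on nonnegative observables. For a source $F$ determined by $H_A$ and unaffected by these shifts, put

$$X=(H_A-z-iY-i\Gamma')^{-1}P_AF .$$

**Lemma 4.** *(a) If $F=P_AF$, then $\mathbb E'\|GF-X\|^2\le C\|\Gamma^{1/2}X\|^2/\eta$.*

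*(b) Suppose $F=P_B$, and let $r'$ bound both $|Q\cap\Omega|$ and the distance of its sites from $\mathbb X\setminus Q$. Then*

$$\mathbb E'\|P_QGF\|^t\le C\big[r'\big(\|\Gamma^{1/2}X\|^2+|B\cap Q|\big)\big]^{t/2}.$$

*Proof.* Also shift layer $k$ of $Q$, with width $2^{-k}$. By Lemma 3 this costs a constant factor.

The total absorption $\bar y$ of $\bar G$ satisfies $J_{ij}\le C\bar y_i\bar y_j$ across the cut, and $\sum_{j\in Q}J_{ij}\le C\Gamma_i\le C\bar y_i$. Lemma 2 therefore applies to the last term of

$$\bar GP_AF=X-\bar GH_{QA}X .$$

It shows that the means of $\eta\|\bar GP_AF-X\|^2$ and of $\|\hat Y^{1/2}\bar GP_AF\|^2$ are at most $C\|\Gamma^{1/2}X\|^2$. Equation (8) gives (a).

For $Q'\subset Q\cap\Omega$, Lemma 1 bounds the mean of $\|\hat Y^{1/2}\bar GP_{Q'}\|^2$ by $C|Q'|$. Also $\|P_Q\bar GF\|^2\le r'\|\hat Y^{1/2}\bar GF\|^2$. Equation (9) and Cauchy–Schwarz give (b). ∎

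Apply (a) both to $\Omega$ and to the isolated system on $A$, whose resolvent we call $G_A$. Lemma 3 and Jensen's inequality then give, for the unshifted ensemble,

$$\mathbb E\Big(\mathbb E\big[\|GF-G_AF\|^2\,\big|\,H_A\big]\Big)^{s/2}\le C\eta^{-s/2}\,\mathbb E\|\Gamma^{1/2}X\|^s .\tag{10}$$

### C. The Green function near a cut

Write $\Gamma_R$ for the weight belonging to $Q=\mathbb X\setminus\Lambda_R$, and $\Gamma_R^e$ for its restriction to the layers with $2^k\le R/16$. For $R\ge1$,

$$b^2/2R\le\Gamma_R\le\Gamma_R^e+16b^2/R\quad\text{on }\Lambda_R.$$

For an evenly spread vector, the layers would contribute a factor $\ln R$ to $\|\Gamma_R^{1/2}X\|^2$. That would prevent us from taking $L\to\infty$ at fixed $b$. We show that the Green function is small enough near the cut to remove this factor.

Fix a core $\Lambda^0=\Lambda_{R_0}$ with $R_0\le R/4$. Call a system *admissible* if $\Lambda^0\subset\Omega\subset\Lambda_R$ and $Y=0$ on $\Lambda^0$. In the next lemma $H_{\Lambda^0}$ may have any law independent of the remaining entries.

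**Lemma 5.** *Let $b^2/\eta\le R/8$ and $F=P_B$. Put $\iota=0$ if $B\subset\Lambda_{R/2}$, and $\iota=1$ otherwise. If $[GF]_2\le\mathcal N$ for all admissible systems, then each of them satisfies*

$$\big[(\Gamma_R^e)^{1/2}GF\big]_s\le CbR^{-1/2}(b\mathcal N+\iota R)^{4/5}\mathcal N^{1/5}.$$

*Proof.* Let $Q$ be an interval of $r$ sites that meets $\Lambda_R$, at distance $d$ from $\Lambda_{R/2}$. Put $x(Q)=\min(1,r/d)$. Let $m(Q)\le\mathcal N^t$ be the supremum of $\mathbb E\|P_QGF\|^t$ over admissible systems, and put

$$m_*=\sup_Q\,m(Q)/x(Q)^{3t/4}<\infty.$$

If $r\le d$, removing $Q$ and adding $\Gamma'$ preserves admissibility. Let $Q_k^\pm$ be the two halves of layer $k$ outside $Q$. Lemma 4(b) gives

$$m(Q)\le C(\iota r)^t+Cb^t\sum_{k,\pm}\min\big\{(r/2^k)^{1/2},\,r/2^k\big\}^t\,m(Q_k^\pm).$$

We have $x(Q_k^\pm)\le4\cdot2^k/d$ and $r\le x(Q)R$. Since $1/2<3/4<1$, the resulting series converges geometrically at both ends, and

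$$m(Q)\le Cx(Q)^{3t/4}\big[(\iota R)^t+b^tm_*\big].$$

For small $b$ this implies $m_*\le C(\mathcal N+\iota R)^t$. Substituting back,
$$[P_QGF]_t\le C(r/d)^{3/4}(b\mathcal N+\iota R).$$

Each half of a layer of $\Gamma_R^e$ has $d\ge R/4$. By Eq. (6), its contribution to the claimed bound carries the factor $b\,2^{-k/2}(2^k/R)^{3/5}$. These factors form a geometric series whose largest term is $O(bR^{-1/2})$. ∎

Define
$$u_R(\eta)=(H_{\Lambda_R}-z)^{-1}e_0,\qquad x_R(\eta)=(H_{\Lambda_R}-z-i\Gamma_R')^{-1}e_0,\qquad M_R=\mathbb E\|u_R(\delta/R)\|^s.$$

**Lemma 6.** *Let $R\ge4$, $1\le h\le b^{-1/2}$ and $\eta=\delta/(hR)$. Then $M_{R/4}\le CM_R$, and*

$$\mathbb E\|\Gamma_R^{1/2}x_R\|^s\le C\Big(\frac{hb}{\sqrt R}\Big)^sM_R,\qquad 
\mathbb E\|(\Gamma_R^e)^{1/2}x_R\|^s\le C\Big(\frac{hb\,\omega}{\sqrt R}\Big)^sM_R .$$

*Proof.* Put $\mathcal M(R,h)=\mathbb E(b^{-1}R^{1/2}\|\Gamma_R^{1/2}x_R\|)^s$. Let $R_0=R/4$, $\eta_0=\delta/R_0$ and $\mathcal M_0=\mathcal M(R_0,1)$. In every system the resolvent identity gives
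$$\|G(z)e_0\|\le4h\|G(E+i\eta_0)e_0\|.$$

Take $\mathbb E'$ for the cut at $R_0$ and the broadening $\eta_0$. By Lemma 4(a), the hypothesis of Lemma 5 holds under $\mathbb E'$ for $B=\{0\}$, with

$$\mathcal N=Chb^{-1}R_0^{1/2}\|\Gamma_{R_0}^{1/2}x_{R_0}(\eta_0)\|.$$

Hence $\Gamma_R^e$ contributes at most $C(hb^{4/5})^s\mathcal M_0\le C(h\omega)^s\mathcal M_0$ to $\mathcal M(R,h)$. The rest of $\Gamma_R$ contributes at most $C\,\mathbb E\|x_R\|^s$. Using Eq. (10) at $R_0$ and $\eta_0$, and the monotonicity of $\|u_R(\eta)\|$ in $\eta$, we obtain

$$\mathcal M(R,h)\le Ch^s(M_{R_0}+\omega^s\mathcal M_0),\qquad M_{R_0}\le C(M_R+\omega^s\mathcal M_0).$$

Suppose $\mathcal M_0\le C_1M_{R_0}$ and $C_1\omega^s$ is small. Then $M_{R_0}\le2CM_R$ and $\mathcal M(R,h)\le4C^2h^sM_R$. For $1\le R\le4$ and $h=1$ we have $\Gamma_R'=0$, so $\mathcal M(R,1)\le CM_R$. Induction with a large fixed $C_1$ proves all three bounds. ∎

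## IV. Multifractality near $q=1/2$: Evolution equations

From now on $R\ge R_*(b)$ is large, and $o(\cdot)$ refers to $b\to0$ uniformly in such $R$. The second quantity in Eq. (2) is

$$U_R=(\delta/R)^{s-1}M_R .$$

We use two elementary consequences of $s-1=O(\sqrt b)$:

$$\big|\|a+e\|^s-\|a\|^s\big|\le(1+o(1))\|e\|^s+Cb\|a\|^s,\tag{11}$$

$$\mathbb E\mathcal Y^s=(1+o(1))\,\mathbb E\mathcal Y+O(b^2)\qquad\text{if }\mathcal Y\ge0,\ \mathbb E\mathcal Y^2\le C.\tag{12}$$

For the first, distinguish whether $\|e\|\ge b\|a\|$. For the second, separate off $\mathcal Y<b^3$ and $\mathcal Y>b^{-3}$.

### A. Isolated levels

**Lemma 7.** *Let $\delta/2\le R\eta\le2\delta$, and write $u=u_R(\eta)$, $Z=Z_R(E)$ and $U=\eta^{s-1}\mathbb E\|u\|^s$. With $c_s=\int(1+x^2)^{-s}dx=\pi+o(1)$,*

$$\eta^{s-1}\mathbb E\|\operatorname{Im}u\|^s=c_sZ+o(\sqrt b\,Z+bU),\tag{13}$$

$$-\eta^{s}\,\partial_\eta\mathbb E\|u\|^s=(2+o(1))Z+O(\delta)U.\tag{14}$$

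*Proof.* The mean of the diagonal entries with weights $J_{jj}^{-1}$ is Gaussian, with variance of order $1/R$. It is independent of the matrix obtained by subtracting it from the diagonal. So $Z_R$ is the convolution of this Gaussian with a positive measure of mass $O(R)$. Moreover $U\ge c\eta$, since $\|u\|\ge1/\|(H_{\Lambda_R}-\bar z)e_0\|$. Splitting the convolution at distance $R^{-1/3}$ gives

$$Z_R(E+x)=(1+O(b))Z+O(b^{10})U\qquad\text{for }|x|\le d_*:=1/(bR).\tag{15}$$

We next prove a Wegner estimate with the weight $\|u\|^s$. Let $\Pi$ project onto the orthogonal complement of $u$, and put $\chi_B=\eta\|\Pi GP_B\|$. Resampling $H_{jj}$ changes $u$ into a vector $u^{(j)}$ that has the same law and is independent of $H_{jj}$. The change is a multiple of $Ge_j$, so $u\wedge Ge_j=u^{(j)}\wedge Ge_j$. Consequently

$$\|u\|^s\|\Pi Ge_j\|^2\le\|u^{(j)}\|^s\|Ge_j\|^2=\|u^{(j)}\|^s\operatorname{Im}G_{jj}/\eta .$$

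Resampling changes the number $N$ of eigenvalues in $[E-\eta,E+\eta]$ by at most one. Lemma 1 therefore gives, for every $\eta>0$,

$$\mathbb E\|u\|^s\chi_B^2\le C\eta|B|\,\mathbb E\|u\|^s,\qquad 
\mathbb E\|u\|^s\chi_B^21_{N\ge2}\le C\eta|B|\,\mathbb E\|u\|^s1_{N\ge1}.\tag{16}$$

Put $\ell_n=\eta^2/|E_n-z|^2$ and $\beta_n=|\psi_n^Tu|^2/\|u\|^2$, and write $\chi$ for $\chi_B$ when $B$ is the whole sample. Then

$$\chi^2=\sum_n\ell_n(1-\beta_n),\qquad \|\operatorname{Im}u\|^2=\|u\|^2\sum_n\ell_n\beta_n.\tag{17}$$

To prove Eq. (14), note that $-\eta\partial_\eta\|u\|^s=s\|u\|^s\sum_n\ell_n\beta_n$. Levels farther than $d_*$ from $E$ contribute $O(\delta)U$. For the others, replace $\beta_n$ by $\beta_n^{s/2}$. Since $0\le\beta^{s/2}-\beta\le1-\beta$, Eq. (16) bounds the error by $O(\delta)U$. The remaining sum is evaluated by Eq. (15) and $\int(1+x^2)^{-3/2}dx=2$.

For Eq. (13), write $\|\operatorname{Im}u\|^2=\sum_nf_n^2$, where $f_n=\eta|\psi_n(0)|/|E_n-z|^2$. Levels beyond $d_*$ contribute at most $2b\delta\|u\|$ to the norm. The upper bound follows from $(\sum f_n^2)^{s/2}\le\sum f_n^s$ and Eq. (15).

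For the lower bound, keep only the level nearest to $E$. We must estimate the sum of $f_n^s$ over the other levels within $d_*$. Apply Eqs. (16) and (17) with $\eta$ replaced by $d\in[\eta,d_*]$.

If $N\ge1$, then either $\chi^2\ge1/4$ or the levels in the window carry at least half of $\|u_R(d)\|^2$. Hence
$$\mathbb E\|u_R(d)\|^s1_{N\ge1}\le C\eta^{1-s}(RdU+Z).$$
If $N\ge2$, then $N\le4\chi^2$. Also $|\psi_n(0)|\le\sqrt2\,d\|u_R(d)\|$ inside the window. These facts and Eq. (15) give

$$\mathbb E\Big[1_{N\ge2}\sum_{|E_n-E|\le d}|\psi_n(0)|^s\Big]\le Cd\min\{Z+b^{10}U,\ Rd(RdU+Z)\}\le CRd^2\big(Z+\sqrt{ZU}+b^5U\big).$$

The dyadic energy shell at distance $d$ enters the required sum with weight $O(\eta/d^2)$. The total error is therefore $O(\delta\ln b^{-1})(Z+\sqrt{ZU}+b^5U)$. It is $o(\sqrt bZ+bU)$ because $\delta\ln b^{-1}=o(b^{3/4})$. ∎

### B. Adding a shell

Fix a small $\lambda>0$ and put $R'=(1+\lambda)R$. We write $Z,U$ for the values at $R$, and $Z',U'$ for those at $R'$.

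**Lemma 8.** *For $b$ small depending on $\lambda$, and $R$ large,*

$$U'-U=\lambda(2Z-2\epsilon U)+O(\lambda^2)(Z+\sqrt b\,U),\tag{18}$$

$$Z'-Z=\tfrac12\lambda\kappa U+O(\lambda^2)(\sqrt b\,Z+bU).\tag{19}$$

*Proof.* Integrate Eq. (14) from $\delta/R$ to $\delta/R'$. By Eq. (10), Lemma 6 and Eq. (11), enlarging the sample then changes the moment by $O(\omega)M_R=o(\sqrt b)M_R$. The prefactor in $U_R$ changes by the factor $(1+\lambda)^{-2\epsilon}$. This proves Eq. (18).

We prove Eq. (19) in five steps. Set $\eta=\delta/R$ and $k=\lambda^{-2}$, and choose $\sigma\le\lambda^4$ of the form $4^{-m}$. Constants $C'$ may depend on these parameters. Divide the sample into

$$\Lambda^0=\Lambda_{\sigma R},\qquad\Lambda^1=\Lambda_R\setminus\Lambda^0,\qquad S=\Lambda_{R'}\setminus\Lambda_R .$$

Let $u_0,u,u'$ be the vectors $u_{\sigma R},u_R,u_{R'}$ at this $\eta$. Let $G'$ be the resolvent on $\Lambda_{R'}$, and put $V=H_{S\Lambda_R}$. Then $u'=u-G'Vu$. Write $\mathbb E_0$ for the average at fixed $H_{\Lambda^0}$.

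*Step 1: consequences of Sec. III.* For each $w\in\{u,x_R,u'\}$, Eq. (10) and Lemma 6 at $\sigma R$ give

$$\mathbb E\big(\mathbb E_0\|w-u_0\|^2\big)^{s/2}\le C'\omega^sM_R.\tag{20}$$

Next apply Eq. (10) at $R$ to $F=-H_{\Lambda^1\Lambda^0}u_0$. For this source $G_AF=u-u_0$ and $X=x_R-u_0$. The edge bound of Lemma 6 and Eq. (20) yield

$$\mathbb E\|G'V(u-u_0)\|^s\le C'\omega^{2s}M_R.\tag{21}$$

For $F=P_{\Lambda^1}$, Lemma 1 allows $\mathcal N=C\sqrt{R/\eta}$ in Lemma 5, at fixed core. Lemma 4(b) then gives $[P_SG'F]_t\le Cb\mathcal N$. By Eq. (6),

$$\mathbb E_0\|P_SG'P_{\Lambda^1}\|\le Cb^{4/5}\mathcal N\le Cb^{2/5}R.\tag{22}$$

We also need the density of states. With $\rho=(2\pi)^{-1/2}e^{-E^2/2}$,

$$\mathbb E_0\operatorname{Im}G'_{jj}=\pi\rho+o(1)\qquad(j\in S).\tag{23}$$

To see this, write $G'_{jj}=(H_{jj}-z-h^TGh)^{-1}$. Here $h$ is the off-diagonal part of column $j$, and $G$ is the resolvent with $j$ removed. Shift the dyadic layers around $j$, excluding the core, with widths equal to their inverse scales. Lemma 3 gives $\mathbb E_0|h^TGh|^t\le C\,\mathbb E_0|h^T\bar Gh|^t$. Averaging over $h$ gives

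$$\mathbb E_h|h^T\bar Gh|^2=\Big|\sum_iJ_{ij}\bar G_{ii}\Big|^2+2\sum_{i,l}J_{ij}J_{lj}|\bar G_{il}|^2 .$$

The core contributes $O(b^2/R\eta)=O(\omega^2)$ to the first sum, and $\max_iJ_{ij}/\bar y_i=O(\omega^2)$. By Lemma 1 and Eq. (7), the right side has mean $O(\omega^4)$. So $h^TGh\to0$ in probability, uniformly in the core. Averaging over $H_{jj}$, whose variance tends to one, proves Eq. (23).

*Step 2: a weighted measure.* Let $\mathbb E_*$ be the normalized average with weight $\|u_0\|^s$, and $\mathbb P_*$ the corresponding probability. By Eq. (20), the $s$-th moments of $\|u_0\|$ and $\|u'\|$ are $(1+o(1))M_R$. From now on divide all vectors by $\|u_0\|$.

Put $\mathsf z=Z/U$, and call a term *negligible* if it is $o(b+\sqrt b\,\mathsf z)$. By Eq. (13) in both volumes, it suffices to prove

$$\mathbb E_*\|\operatorname{Im}u'\|^s-\mathbb E_*\|\operatorname{Im}u\|^s=\tfrac\pi2\lambda\kappa+O(\lambda^2b)+\text{negligible}.\tag{24}$$

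Put $D^2=\mathbb E_0\|u'-u_0\|^2$. Equations (13) and (20) give

$$\mathbb E_*D^s\le C'\omega,\qquad \mathbb E_*\big(\|\operatorname{Im}u_0\|^s+\|\operatorname{Im}u\|^s\big)\le C'(\omega+\mathsf z).\tag{25}$$

Let $\chi_B$ refer to $G'$. Since $\eta G'^*u'=\operatorname{Im}u'$, we have $\eta\|G'P_B\|_{\rm op}\le\chi_B+\|\operatorname{Im}u'\|/\|u'\|$. The left side is also at most one. Hence

$$\eta\|G'P_B\|_{\rm op}\le\chi_B1_{\|u'\|\ge1/2}+2\|\operatorname{Im}u_0\|+2\min(1,\|u'-u_0\|).$$

If $\mathcal Y\ge0$ and $\mathbb E_0\mathcal Y^2\le a^2$, Eqs. (12), (16), (25) and Cauchy–Schwarz therefore give

$$\mathbb E_*\big[\eta\|G'P_B\|_{\rm op}\,\mathcal Y\big]\le Ca\sqrt{\eta|B|}+C'a(\omega+\mathsf z).\tag{26}$$

Below we pass between first and $s$-th moments by Eq. (12).

*Step 3: decoupling the source.* For $i\in\Lambda^0$ and $j\in S$ we have $J_{ij}=(1+O(\sigma))g^2/j^2$. Split $H_{S\Lambda^0}=W+W'$ into independent Gaussian parts, where $W$ has variances $(1-C\sigma)g^2/j^2$. Put $x=\operatorname{Re}u_0$ and $v=Wx$. Then

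$$Vu=V(u-u_0)+iV\operatorname{Im}u_0+W'x+v .$$

Lemma 2 applies to hops between $\Lambda^0$ and $S$ with the absorption $\eta$ alone. After multiplication by $G'$, the first two terms have negligible $s$-th moments, by Eqs. (21) and (25). For the third, use
$$\|(\operatorname{Im}G')W'x\|\le\eta\|G'\|_{\rm op}\|G'W'x\|$$
and Eq. (26) with $a=C\sqrt\sigma\,\omega$. Its contribution is $O(\sqrt\sigma\,b)$ plus a negligible term.

Write $W=W^\perp+vc^T$ with $c=x/\|x\|^2$. At fixed core, $v$ is independent of $W^\perp$. Replace $v$ by an independent copy $\tilde v$, and call the resulting matrix and resolvent $\tilde H$ and $\tilde G$. Then $\tilde H$ has the original law, agrees with $H$ on $\Lambda_R$, and is independent of $v$ at fixed core. The resolvent identity reads

$$\tilde Gv-G'v=G'(v-\tilde v)\,(c^T\tilde Gv)+G'c\,\big((v-\tilde v)^T\tilde Gv\big).$$

By Lemmas 1 and 2, both factors of the first product have conditional second moment $O(\omega^2)$. The norm of that product thus has mean $O(\omega^2)=o(b)$. The same lemmas give

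$$\mathbb E_0|(v-\tilde v)^T\tilde Gv|^2\le C(b\|x\|/R)^4R/\eta .$$

So Eq. (26) applies to the second product with $a=Cb^2\delta^{-3/2}=Cb^{4/5}$, and that product is negligible too.

In view of Eq. (11), we may now replace $\operatorname{Im}u'$ in Eq. (24) by

$$\operatorname{Im}u-w,\qquad w=(\operatorname{Im}\tilde G)v .$$

*Step 4: upper bound.* By Eq. (11) it is enough to bound $\mathbb E_*\|w\|$.

Equation (26) for $\tilde G$, with $B=\Lambda^0$ and $\mathcal Y=\|\tilde Gv\|$, bounds the part of $w$ in $\Lambda^0$ by $O(\sqrt\sigma\,b)$ plus a negligible term. Equation (22) makes the part in $\Lambda^1$ negligible. For the part in $S$, expand in an eigenbasis of the positive matrix $P_S\operatorname{Im}\tilde G\,P_S$ and use the triangle inequality. With Eq. (23) and $|S|=\nu\lambda R+O(1)$, this gives

$$\mathbb E_*\|P_Sw\|\le\sqrt{\frac2\pi}\,\frac gR\,\mathbb E_*\operatorname{tr}(P_S\operatorname{Im}\tilde G)=\frac\pi2\lambda\kappa\,(1+o(1)).\tag{27}$$

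*Step 5: lower bound.* For any two vectors,

$$\tfrac12\big(\|a+w\|^s+\|a-w\|^s\big)\ge\max(\|a\|,\|w\|)^s-o(1)\|w\|^s .$$

For $s\ge1$ this is convexity. For $s<1$, let $m\ge m'$ be the norms of $a$ and $w$ in decreasing order. The numbers $\|a\pm w\|$ lie in $[m-m',m+m']$ and have sum at least $2m$. By concavity the left side is at least
$$\tfrac12[(m+m')^s+(m-m')^s]\ge m^s-(1-2^{s-1})m'^s.$$
Since $v$ is symmetric, it remains to bound $\mathbb E_*(\|w\|^s-\|\operatorname{Im}u\|^s)_+$ from below.

Let $N$ count the eigenvalues of $\tilde H$ in $I=[E-k\eta,E+k\eta]$, and put $\mathcal T=\operatorname{tr}\big(P_S1_I(\tilde H)\operatorname{Im}\tilde G\big)$. By Eq. (23) and the bound on the averaged spectral measure,

$$\mathbb E_*\mathcal T=(\pi\rho+O(1/k)+o(1))|S| .$$

Let $\mathcal A$ be the event that $D\le\sqrt b$ and $\|\operatorname{Im}u_0\|,\|\operatorname{Im}u\|\le b^{1/4}$. It depends only on $H_{\Lambda_R}$, so Lemma 1 gives $\mathbb E_*\mathcal T1_{\mathcal A^c}\le CR\,\mathbb P_*(\mathcal A^c)$. By Eq. (25), $b\,\mathbb P_*(\mathcal A^c)$ is negligible.

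We claim that

$$\mathbb P_*(\mathcal A,\ N\ge1)\le C'\delta.\tag{28}$$

Let $\tilde u$ be the analogue of $u'$ for $\tilde H$. On $\mathcal A$, outside an event of probability $C'b$, the distance $\|\tilde u-u_0\|$ is so small that $\|\tilde u\|\ge1/2$ and $\|\operatorname{Im}\tilde u\|^2/\|\tilde u\|^2\le1/(2+2k^2)$. If also $N\ge1$, Eq. (17) forces $\chi^2\ge1/(2+2k^2)$. Equation (16) now proves the claim.

Resampling each diagonal entry in $S$, as in the proof of Eq. (16), gives
$$\mathbb E_*\mathcal T1_{\mathcal A}1_{N\ge2}\le CR\,\mathbb P_*(\mathcal A,N\ge1)=o(R).$$

If $N=1$, project $w$ onto the eigenvector $\varphi$ whose eigenvalue lies in $I$. On $\mathcal A$, the Gaussian variable $\varphi^Tv$ has standard deviation at least $(1-C\lambda)(g/R)\|P_S\varphi\|^2$. Hence

$$\mathbb E_*\|w\|1_{\mathcal A}1_{N=1}\ge(1-C\lambda)\sqrt{\frac2\pi}\,\frac gR\,\mathbb E_*\mathcal T1_{\mathcal A}1_{N=1}\ge\frac\pi2\lambda\kappa-C\lambda^2b-\text{negligible}.$$

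Subtracting $\|\operatorname{Im}u\|^s$ on this event costs at most $C'b^{1/4}\delta=o(b)$, by Eq. (28). This proves Eq. (24), and hence Eq. (19). ∎

### C. Solution

Put $\mu=\sqrt{\epsilon^2+\kappa}-\epsilon$. In the window of the theorem, $c\sqrt b\le\mu\le C\sqrt b$ and $\mu^2+2\epsilon\mu=\kappa$. By Lemma 8, the positive quantity $\Phi_R=2Z_R+\mu U_R$ satisfies

$$\Phi_{(1+\lambda)R}=\big[1+\lambda\mu+O(\lambda^2\sqrt b)\big]\Phi_R .$$

Iterate from the starting values $R\in[R_*,(1+\lambda)R_*]$, on which $\Phi_R$ is bounded above and away from zero. Every limit point of $\ln\Phi_R/\ln R$ then equals $\mu+O(\lambda\sqrt b)$.

We have $Z_R\le\Phi_R$, and Eq. (19) gives $Z_{(1+\lambda)R}\ge c\lambda\sqrt b\,\Phi_R$. So the same limit statement holds for $Z_R$. Since $\lambda$ can be taken arbitrarily small as $b\to0$, the theorem follows. ∎

## V. Conclusions

We have determined the exponents of the real Gaussian PRBM model, to leading order in small $b$ and at fixed $p>-1$, in the window $q-1/2=O(\sqrt b)$. At the band center, as $b\to0$,

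$$\tau^{\rm b}_{1/2}\simeq-\Big(\frac{4b}{\pi}\Big)^{1/2},\qquad 
\frac{\tau^{\rm s}_{1/2}}{\tau^{\rm b}_{1/2}}\to\frac{(1+p)^{1/4}}{\sqrt2}.$$

The substitution $b\to b\sqrt{1+p}/2$, by which Ref. [6] relates the boundary to the bulk, therefore survives where the RG breaks down. Equation (4) also obeys the symmetry of Ref. [2], which the proof did not use.

At $\epsilon=K\sqrt b$ with $K$ large, Eq. (4) agrees with Eq. (1) to relative accuracy $O(K^{-2})+o(1)$. The RG formula is thus accurate far inside the interval $\epsilon\lesssim1/\ln b^{-1}$ in which it was expected to fail. The earlier estimate overlooks that a typical pair of states at distance $r$ mixes by an angle $b/r$, so mixing angles have no cutoff at $b$.

The simulations of Ref. [6] at $b=0.1$ and $p=0$ could not have distinguished the two widths. Deviations from Eq. (1) set in there at $|\epsilon|\simeq0.4$ in the bulk and $0.3$ at the boundary. The logarithmic estimate gives $0.43$ and $0.33$, while $\sqrt\kappa$ is $0.36$ and $0.25$.

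For the singularity spectrum, the pole and its mirror image would give corrections $\sqrt{2\kappa\alpha}$ and $\sqrt{2\kappa(2-\alpha)}$ to $\alpha/2$. These meet at an angle at $\alpha=1$, a mismatch noted in Ref. [2]. They are the two ends of the semicircle in Eq. (5).

We have not proved that $\underline\tau_q=\overline\tau_q$ at fixed $b$, and our estimates are not uniform as $p\to-1$. It would be interesting to know whether a pair of equations like Eq. (2) also governs the vicinity of $q=1/2$ at Anderson transitions in high dimension.
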